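# Unavoidable Aggregation-Order Variation in Stable Fusion of Multiparameter Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle sets and Gaussian mixtures are commonly fused by pooling two weighted summaries and reducing the pool to $K$ components. We ask whether the reduction can make the result independent of the aggregation tree. Call a deterministic, mass-preserving rule without side information *stable* if its error on a pool tends uniformly to zero with the best $K$-component error. We prove that no stable rule is associative when $K\ge2$ and the components have $d\ge2$ free parameters. Moreover, the worst-case aggregation-order variation on 400 inputs has a positive lower bound depending only on $K$, the parameter set, and the stability modulus. The rule need not be continuous or measurable.

On a ball of diameter one, the bound is $c_*A^{-6}K^{-1/d}$ for rules within a factor $A$ of the optimal Wasserstein error, where $c_*>0$ is absolute. We construct a rule with $A=3$ whose variation is at most $9K^{-1/d}$ for any number of inputs, so the rate in $K$ is sharp. For compact planar parameter sets with interior, we also bound the cost of removing the variation. An exactly mergeable summary that is continuous in the weights and has a stable decoder needs dimension at least $4K-\alpha(K)$, where $\alpha(K)$ counts binary ones. Dimension $4K-1$ suffices.

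## 1 Introduction

Nodes in a distributed estimation system often describe their uncertainty by weighted particles or finite mixtures [8]. Pooling two such descriptions adds their component counts. Each merge is therefore followed by a reduction to a fixed budget of $K$ components [13].

Exact pooling is associative, but reduction can make $(\mu_1\odot\mu_2)\odot\mu_3$ differ from $\mu_1\odot(\mu_2\odot\mu_3)$. Following Thapa [14], we call the diameter of the outputs over all ordered binary trees the aggregation-order variation. Thapa computes its leading local term for divergence balancing and removes that term by carrying chart coefficients. The extension of this correction to particles and mixtures is left open there.

Thapa, Darijani, Beyerer, and Staab [15] show that a compression map gives tree-independent fusion exactly when it induces a congruence for addition. Their lossy examples are moment matching to one Gaussian and rounding to a fixed dictionary. Neither reproduces an arbitrary two-component mixture. This leaves the basic design question: can a rule adapt its $K$ components to the data and still be independent of the tree, at least approximately?

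We impose one accuracy requirement, called stability. If a pool is close to some $K$-component mixture, the rule must return something close to that pool. Optimal reduction is stable, as is reduction within a constant factor of optimal. So is Runnalls' greedy algorithm on compact convex sets of moment parameters.

**Contributions.** Our rules are deterministic, preserve mass, and carry no side information. Let $K\ge2$, and let the parameter set have nonempty interior in $\mathbb R^d$ with $d\ge2$.

- Every stable rule has aggregation-order variation on some list of 400 inputs, with a lower bound that is uniform over rules sharing a stability modulus (Theorem 5).
- On a ball of diameter one, fix an approximation factor $A\ge3$ and at least 400 inputs. The least possible worst-case variation then has order $K^{-1/d}$ (Corollary 7). This is also the order of the worst-case compression error itself.
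- On compact sets of Gaussian parameters with interior, no stable compression satisfies the congruence condition of [15] (Corollary 8).
- For compact planar parameter sets, exact mergeability with continuity in the weights and stable decoding requires between $4K-\alpha(K)$ and $4K-1$ dimensions (Theorem 9). The bounds agree when $K$ is a power of two. The mixture itself has $3K$ parameters.

The main proof uses pairs of components that can exchange places. A topological argument forces the summary, on certain inputs, to collapse almost all pairs at once and to forget a light additional source. A dimension count gives two substantially different light sources that are forgotten over the same background. A collapsed summary has spare capacity, so it must retain whichever source arrives second. The two arrival orders then disagree.

**Organization.** Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 provide the algebraic and topological tools. Section 6 proves the lower and upper bounds. Section 7 treats Gaussian densities, Section 8 treats larger summaries, and Section 9 concludes. Appendices A–C contain auxiliary calculations.

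## 2 Related Work

The closest results are those of [14, 15]. The first paper analyzes one protocol in a local asymptotic regime. The second gives the congruence criterion, shows that one pruning rule violates it, and calls for a quantitative treatment of approximate compression. We bound the variation of all stable rules at once.

Mergeable summaries preserve an error guarantee along every tree, although their outputs may depend on the tree [1]. Our upper bound borrows the amortization idea behind the Misra–Gries summary [12, 1]. Li, Nguyen, and Woodruff reduce turnstile streaming algorithms to linear sketches [9], and Section 8 uses a similar quotient construction. Kleinberg's impossibility theorem for clustering [7] concerns changes in the distances between data points, whereas ours concerns the order in which data are combined.

Gaussian quadrature rests on Chebyshev systems on an interval [6]. Exchanging two points is the classical obstruction to such systems in higher dimensions [10]. Cohen and Handel strengthen it with characteristic classes of configuration spaces [4]; see also [3, 16]. Dimension bounds for injective moment maps of finite measures appear in [2]. These results concern linear measurements by continuous functions, and our main theorem assumes no such structure. Its collapse lemma is a product version of Longuet-Higgins' observation that a sign change of a real eigenvector along a loop forces a multiple eigenvalue inside [11].

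## 3 Mixture Aggregation

Let $\Theta\subseteq\mathbb R^d$ be the set of component parameters. For particles, a parameter is a position. Let $\mathcal M$ be the finitely supported nonnegative measures on $\Theta$, including zero, and let $\mathcal M_K$ consist of those with at most $K$ atoms. The total mass $|\mu|$ is the source weight, so exact pooling is addition.

For a signed measure $\mu$ and for $\sigma\in\mathcal M$, put
$$
\|\mu\|=\sup\Big\{\int\varphi\,d\mu : |\varphi|\le1,\ \operatorname{Lip}\varphi\le1\Big\},
\qquad
e_K(\sigma)=\inf_{\rho\in\mathcal M_K}\|\sigma-\rho\|.
$$
The norm measures the largest discrepancy in a bounded Lipschitz quantity of interest. We have $\|\tau\|=|\tau|$ for $\tau\in\mathcal M$. Moving mass $a$ through distance $x$ changes a measure by at most $ax$.

If $\Theta$ is compact with diameter at most one, the distance between measures of equal mass is the Wasserstein distance $W_1$. In that case
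$$
e_K(\sigma)=\min_{\Lambda\subseteq\Theta,\ 1\le\#\Lambda\le K}\int\operatorname{dist}(x,\Lambda)\,d\sigma .
$$
Testing against $\operatorname{dist}(\cdot,\Lambda)$ gives one inequality. Moving every atom to a nearest point of $\Lambda$ gives the other, and provides a best approximation with the same mass as $\sigma$.

**Definition 1.** A *rule* is any map $\odot:\mathcal M_K\times\mathcal M_K\to\mathcal M_K$ with $|\mu\odot\nu|=|\mu|+|\nu|$. For an ordered binary tree $T$, let $F_T(\boldsymbol\mu)$ be its output on the list $\boldsymbol\mu=(\mu_1,\dots,\mu_n)\in\mathcal M_K^n$. Set
$$
\operatorname{AOD}_\odot(\boldsymbol\mu)=\max_{T,T'}\|F_T(\boldsymbol\mu)-F_{T'}(\boldsymbol\mu)\|,
\qquad
V_n(\odot)=\sup_{\sum_i|\mu_i|\le1}\operatorname{AOD}_\odot(\boldsymbol\mu).
$$

Only the bracketing varies in this definition. The inputs keep their order.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$.

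**Definition 2.** A rule is *$\omega$-stable* if
$$
\|\mu\odot\nu-(\mu+\nu)\|\le\omega\big(e_K(\mu+\nu)\big)
\qquad\text{whenever }|\mu+\nu|\le1 .
$$
It is *stable* if this holds for some modulus. It is *$A$-optimal*, with $A\ge1$, if this holds for $\omega(x)=Ax$.

The errors in Definition 2 are at most $2$. Taking a concave majorant shows that a rule is stable exactly when its error tends uniformly to zero as $e_K(\mu+\nu)\to0$.

Write $\Omega(x)=x+\omega(x)$. This is an increasing homeomorphism of $[0,\infty)$, and $\Omega(Cx)\le C\Omega(x)$ for $C\ge1$. For total mass at most one, stability gives
$$
\|\mu\odot\nu-\rho\|\le\Omega(\|\mu+\nu-\rho\|)\qquad(\rho\in\mathcal M_K). \tag{1}
$$
In particular, the merge is *lossless* when $\mu+\nu\in\mathcal M_K$. Zero is therefore neutral, and $V_n$ is nondecreasing in $n$.

**Example 1.** The conditions $K\ge2$ and $d\ge2$ cannot be dropped. For $K=1$ and compact convex $\Theta$, placing the total mass at the barycenter is stable and associative.

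On a compact interval, every $\sigma\in\mathcal M$ shares its moments of orders $0,\dots,2K-1$ with exactly one member of $\mathcal M_K$, its Gaussian quadrature [6]. Reduction to this measure is associative because moments add. It is stable because the moment map is continuous and injective on the compact set $\{\rho\in\mathcal M_K:|\rho|\le2\}$.

Stability cannot be dropped either, since rounding to a fixed dictionary is associative [15].

## 4 Tree Reduction

We first show that small variation makes the output nearly a function of the exact pool. Throughout this section, $K\ge2$, $j=\lfloor K/2\rfloor$, and the rule is $\omega$-stable. We fix $\eta>0$ and assume
$$
V_{400}(\odot)\le20^{-4}\eta. \tag{2}
$$

A *decomposition* of a measure $\sigma$ with $|\sigma|\le1$ is a list of at most 20 members of $\mathcal M_j$ with sum $\sigma$. An *evaluation* of $\sigma$ is the output of a tree on a decomposition. For each $\sigma\in\mathcal M_{20j}$ with $|\sigma|\le1$, choose an evaluation $G\sigma$. When $\sigma\in\mathcal M_{10j}$, use a decomposition with at most ten entries.

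**Lemma 1.** *Any two evaluations of the same measure are within $\eta$. If $\sigma,\tau\in\mathcal M_{10j}$, $|\sigma+\tau|\le1$, and $\rho\in\mathcal M_K$, then*
$$
\|G(\sigma+\tau)-\rho\|\le\Omega(\|G\sigma+G\tau-\rho\|)+\eta. \tag{3}
$$
*If $\sigma,\sigma'\in\mathcal M_{10j}$ have mass at most one, then*
$$
\|G\sigma-G\sigma'\|\le2\Omega(\|\sigma-\sigma'\|_{\rm TV})+2\eta, \tag{4}
$$
*where $\|\cdot\|_{\rm TV}$ is the sum of the absolute weights.*

*Proof.* Let $(\mu_a)$ and $(\mu'_b)$ be decompositions of $\sigma$. On the support of $\sigma$, define
$$
\nu_{ab}(\{x\})=\mu_a(\{x\})\,\mu'_b(\{x\})/\sigma(\{x\}).
$$
This array has at most 400 entries, all in $\mathcal M_j$. Each row fuses losslessly to $\mu_a$, and each column to $\mu_b'$. The two evaluations are thus tree outputs for the array listed by rows and by columns, respectively.

These lists are connected by at most $\binom{400}{2}$ adjacent transpositions. Since $2j\le K$, two adjacent entries fuse to their sum in either order. Consecutive lists therefore have a common tree output. Each list has an output set of diameter at most $V_{400}$, so the evaluations differ by at most $\big(\binom{400}2+1\big)V_{400}\le\eta$.

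The measure $G\sigma\odot G\tau$ is an evaluation of $\sigma+\tau$. Hence (1) gives (3).

Let $\sigma_0$ be the pointwise minimum of $\sigma$ and $\sigma'$. Apply (3) to $\sigma_0$ and $\sigma-\sigma_0$ with $\rho=G\sigma_0$. Since $G$ preserves mass,
$$
\|G\sigma-G\sigma_0\|\le\Omega(|\sigma-\sigma_0|)+\eta .
$$
The same estimate for $\sigma'$ proves (4). ∎

Estimate (4) controls changes of weights but not changes of positions. We convert the latter into the former by interpolation. Let $\Gamma\subseteq\Theta$ be a finite disjoint union of closed planar squares and isolated points. Triangulate the squares with mesh at most $\gamma$. Let $\pi$ distribute each atom in a square among the vertices of its triangle, using barycentric coordinates, and let $\pi$ fix the isolated points. Then $\pi$ is linear and preserves mass. The measure $\pi\delta_x$ has at most three atoms, and its weights depend continuously on $x$.

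**Lemma 2.** *For sufficiently small $\gamma$, every $\mu\in\mathcal M_K$ supported in $\Gamma$ with $|\mu|\le1$ satisfies $\|G\pi\mu-\mu\|\le2\eta$.*

*Proof.* Write $\mu=\mu_1'+\mu_2'+\mu_3'$ and $\pi\mu=\mu_1+\mu_2+\mu_3$, where $\mu_a\in\mathcal M_K$ arises from the nonnegative measure $\mu_a'$ by moving each atom at most $\gamma$. Two applications of (1) give
$$
\|(\mu_1\odot\mu_2)\odot\mu_3-\mu\|\le\Omega(\Omega(\gamma)+\gamma).
$$
Since $K\le3j$, each $\mu_a$ is a lossless fusion of three members of $\mathcal M_j$. The displayed tree output is therefore an evaluation of $\pi\mu$. Choose $\gamma$ so that the bound is at most $\eta$, and apply Lemma 1. ∎

## 5 Forced Collapse

We now construct the test inputs and a matrix that detects the collapse of a pair. Assume that $d\ge2$, $K\ge2$, and $\Theta$ contains a closed ball of radius $R\le1/2$. Set
$$
j=\lfloor K/2\rfloor,\quad h=\lfloor j/100\rfloor,\quad k=j-3h,\quad
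w=\frac1{10j},\quad r=\frac{RK^{-1/d}}{24}.
$$

By volume comparison, a maximal $12r$-separated subset of the concentric ball of radius $R/2$ has at least $K\ge j+1$ points. Thus $\Theta$ contains $j+1$ disjoint open balls of radius $6r$. Inside the $i$th, for $0\le i\le j$, choose two disjoint open balls of radius $3r$ whose centers $c_i,c_i'$ are $6r$ apart.

The balls centered at $c_1,\dots,c_j$ are the *main sites*. If $K$ is odd, the ball centered at $c_0$ is also a main site. The balls centered at $c_1',\dots,c_k'$ are the *probe sites*.

Identify $\mathbb C$ with the first coordinate plane of $\mathbb R^d$, and let $\mathbb D$ be its closed unit disc. For $s\in X=\mathbb D^j$ and $b\in I=([-1,1]^3)^k$, define
$$
\ell(s)=w\sum_{i=1}^j\big(\delta_{c_i+r\sqrt{s_i}}+\delta_{c_i-r\sqrt{s_i}}\big)+(K-2j)\,w\,\delta_{c_0},
$$
$$
\beta(b)=\lambda w\sum_{i=1}^k(2+b_{i3})\,\delta_{c_i'+r(b_{i1},b_{i2})},
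$$
where $0<\lambda\le1$ will be chosen later. Both square roots occur, so $\ell$ is well defined and continuous. We have $\ell(s)\in\mathcal M_K$, $\beta(b)\in\mathcal M_k$, $|\ell(s)|\le0.3$, and $|\beta(b)|\le0.3\lambda$.

For a site with center $c$, define the seminorm
$$
|\mu|_c=\frac1w\sup_\varphi\int\varphi\Big(\frac{x-c}{r}\Big)\,d\mu(x),
$$
where $\varphi$ is $1$-Lipschitz and vanishes for $|x|\ge3$. One such function is $\chi(x)=\min\{1,(3-|x|)_+\}$. The *localization* of $\mu$ at $c$ is $\chi$ times the image of $\mu/w$ under $x\mapsto(x-c)/r$.

Fix $0<t\le1/2$. If $\nu$ is the localization of $\mu\in\mathcal M$ at $c_i$, put
$$
\mathbf m_2=\frac12\iint(x-y)(x-y)^{\mathsf T}d\nu^{\otimes2},\qquad
\mathbf m_3=\iiint|x-y|^2(x-z)\,d\nu^{\otimes3},
$$
$$
Q_i(\mu)=\begin{pmatrix}\mathbf m_2&\mathbf m_3\\ \mathbf m_3^{\mathsf T}&t^2\end{pmatrix}.
$$
The *gap* of a real symmetric matrix is its largest eigenvalue minus its second largest, counted with multiplicity. By Weyl's inequality, the gap is $2$-Lipschitz in the operator norm.

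Appendix A verifies three elementary estimates:
$$
\sum_{\text{sites }c}|\mu|_c\le\frac{10j}{r}\|\mu\|, \tag{5}
$$
$$
\lambda\|b_i-b_i'\|_1\le11\,|\beta(b)-\beta(b')|_{c_i'}, \tag{6}
$$
$$
\|Q_i(\mu)-Q_i(\mu')\|_{\rm op}\le L\,|\mu-\mu'|_{c_i}. \tag{7}
$$
In (7), both localizations have mass at most $3$, and $L\ge1$ is an absolute constant.

**Lemma 3.** *Suppose that the localization of $\mu$ at $c_i$ has mass at least one and $\operatorname{gap}Q_i(\mu)\le t^3$. Then $\mu$ has at least two atoms in that site. If it has exactly two, they are at most $3tr$ apart.*

*Proof.* With only one atom, $\mathbf m_2$ and $\mathbf m_3$ vanish, and the gap is $t^2>t^3$.

Suppose that $\nu=p\delta_x+q\delta_y$ with $v=x-y\ne0$. Then
$$
\mathbf m_2=pq\,vv^{\mathsf T},\qquad \mathbf m_3=pq(q-p)|v|^2v.
$$
On the plane spanned by $(v/|v|,0)$ and $(0,1)$, the matrix $Q_i$ is
$$
\begin{pmatrix}a_2&a_3\\a_3&t^2\end{pmatrix},\qquad a_2=pq|v|^2,\quad a_3=pq(q-p)|v|^3.
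$$
It vanishes on the orthogonal complement. Its largest eigenvalue is at least $t^2>t^3$, so the small gap must occur within this block. Therefore
$$
(a_2-t^2)^2+4a_3^2\le t^6.
$$
It follows that $t^2/2\le a_2\le3t^2/2$ and $|a_3|/a_2\le t$. Hence
$$
|v|^2\le(p+q)^2|v|^2=4a_2+(a_3/a_2)^2\le7t^2. \qquad ∎
$$

**Lemma 4.** *Let $M_1,\dots,M_j$ be continuous maps from $X$ to the real symmetric $(d+1)\times(d+1)$ matrices, with $\|M_i(s)-Q_i(\ell(s))\|_{\rm op}\le1$ for all $s$. Then there is a point of $X$ at which all $j$ gaps vanish.*

*Proof.* Use cohomology with coefficients in $\mathbb F_2$. Put
$$
X_i=\{s\in X:|s_i|=1\},\qquad U_i=\{s\in X:\operatorname{gap}M_i(s)>0\}.
$$
On $X_i$, the matrix $Q_i(\ell(s))$ has gap $4-t^2>2$ and top eigenline $\mathbb R(\sqrt{s_i},0)$. These lines form the Möbius bundle over the $i$th circle. The gap stays positive along the straight homotopy to $M_i(s)$.

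Thus the relatively open set $U_i$ contains $X_i$. The first Stiefel–Whitney class of the top eigenline bundle of $M_i$ on $U_i$ restricts to the generator of $H^1(X_i)$. Its coboundary $y_i\in H^2(X,U_i)$ restricts to the generator of $H^2(X,X_i)$.

By the Künneth formula, the product
$$
y_1\cdots y_j\in H^{2j}(X,U_1\cup\dots\cup U_j)
$$
restricts to the nonzero element of $H^{2j}(X,\partial X)$. The sets $U_i$ therefore do not cover $X$. ∎

## 6 Variation Bounds

We combine the two constructions. Let $\kappa=10^{-5}/L$, an absolute constant. Given a modulus $\omega$, define positive numbers $\lambda$ and $t$ by
$$
\Omega(\lambda r)=\kappa r,\qquad \Omega(tr)=\kappa\lambda r,
\qquad\text{where } r=RK^{-1/d}/24. \tag{8}
$$
Since $\Omega(x)\ge x$, we have $\lambda\le\kappa$ and $t\le\kappa\lambda$.

**Theorem 5.** *Let $d\ge2$ and $K\ge2$, and let $\Theta\subseteq\mathbb R^d$ contain a closed ball of radius $R\in(0,1/2]$. Every $\omega$-stable rule satisfies*
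$$
V_{400}(\odot)>20^{-4}\kappa\,t^3r>0 .
$$
*In particular, no stable rule is associative. There is an absolute constant $c_0^*>0$ such that every $A$-optimal rule satisfies*
$$
V_{400}(\odot)\ge c_0^*A^{-6}RK^{-1/d}.
$$

*Proof.* Put $\eta=\kappa t^3r$, so that $\eta\le tr\le\lambda r$. Suppose that (2) holds. Take $G$ from Section 4. Let $\Gamma$ consist of the point $c_0$ and the planar squares $c+r[-1,1]^2$ at the other sites. Choose $\pi$ as in Lemma 2.

*Step 1: a continuous substitute.* Define
$$
H(s,b)=G\pi(\ell(s)+\beta(b))\in\mathcal M_K.
$$
The argument of $G$ has at most $6j+1+3k\le10j$ atoms. It is supported on a fixed finite set, with weights continuous in $(s,b)$.

By (4), finitely many open sets cover $X\times I$, on each of which $H$ has oscillation at most $3\eta$. Choose one value of $H$ from each set and combine these values by a subordinate partition of unity. This gives a continuous map $\bar H:X\times I\to\mathcal M$ with
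$$
\|\bar H-H\|\le3\eta. \tag{9}
$$

Move the $i$th atom of $\beta(b)$ onto an atom of $\ell(s)$ in the site $c_i$, for each $i$. Each move has length at most $9r$. We obtain $\ell^*\in\mathcal M_K$ with $\|\ell+\beta-\ell^*\|\le3\lambda r$. Lemma 2 and (3) give
$$
\|H-\ell^*\|\le\Omega(4\eta+3\lambda r)+\eta\le8\Omega(\lambda r).
$$
Consequently,
$$
\|H-\ell-\beta\|\le11\kappa r. \tag{10}
$$

*Step 2: the collapse set.* For a symmetric matrix $N$, write $[N]=N/\max\{1,\|N\|_{\rm op}\}$. Define continuous matrix fields
$$
M_i(s,b)=Q_i(\ell(s))+\big[Q_i(\bar H(s,b))-Q_i(\ell(s))\big],\qquad 1\le i\le j.
$$
Let $Z\subseteq X\times I$ be the compact set where all their gaps vanish. By Lemma 4,
$$
\text{the graph of every continuous map }g:X\to I\text{ meets }Z. \tag{11}
$$

*Step 3: spare capacity on $Z$.* Fix $(s,b)\in Z$. We claim that there is a measure $\rho$ such that
$$
\rho\in\mathcal M_{K-k},\qquad \|H-\rho\|\le3tr,\qquad
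\rho\text{ has at most }2h\text{ atoms in probe sites}. \tag{12}
$$

Call a main site $c$ *good* if
$$
|H-\ell|_c\le\frac1{2L}\qquad\text{and}\qquad|H-\bar H|_c\le\frac{t^3}{2L}.
$$
The measure $\beta$ vanishes on the main sites. By (5) and (10), the first condition fails at no more than $220L\kappa j$ sites. By (5) and (9), the second fails at no more than $60L\kappa j$ sites. Since $280L\kappa<1/100$, at most $h$ main sites are not good.

Consider a good site $c_i$ with $i\ge1$. There $|\bar H-\ell|_{c_i}\le1/L$, and the localizations of $H$ and $\bar H$ have mass between $1$ and $3$. By (7), the truncation in $M_i$ is inactive, so $Q_i(\bar H)$ has gap zero. A second use of (7) gives $\operatorname{gap}Q_i(H)\le t^3$. Lemma 3 shows that $H$ has at least two atoms in this site. If $c_0$ is a good main site, testing against $\chi$ shows that it contains at least one atom.

These requirements account for at least $K-2h$ of the at most $K$ atoms of $H$. Hence at most $2h$ atoms lie outside the good sites, and at most $2h$ good sites contain more atoms than required. At least $j-3h=k$ of the sites $c_1,\dots,c_j$ are therefore good and contain exactly two atoms.

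By Lemma 3, each of these pairs has separation at most $3tr$. Moving one atom of each pair onto the other proves (12).

*Step 4: the fibers of $Z$ are small.* Let $(s,b),(s,b')\in Z$, with measures $\rho,\rho'$ from (12). Put
$$
\tau=\pi(\ell(s)+\beta(b)+\beta(b')),
$$
which has mass at most $0.9$. The measure $\rho+\beta(b')$ belongs to $\mathcal M_K$. Apply (3) to $\pi(\ell(s)+\beta(b))$ and $\pi\beta(b')$. With Lemma 2, this gives
$$
\|G\tau-\rho-\beta(b')\|\le\Omega(3tr+2\eta)+\eta\le6\kappa\lambda r.
$$
Exchanging $b$ and $b'$ leaves $\tau$ unchanged. Thus
$$
\|\rho-\rho'+\beta(b')-\beta(b)\|\le12\kappa\lambda r.
$$

At most $4h$ probe sites contain an atom of $\rho$ or $\rho'$. Each contributes at most $6$ to $\|b-b'\|_1$. Applying (5) and (6) to the remaining probe sites gives
$$
\|b-b'\|_1\le24h+1320\kappa j<j/2. \tag{13}
$$

*Step 5: small fibers can be avoided.* By (13), for each $s$ there is $z\in\mathbb R^{3k}$ such that $\|b-z\|_1<j/2$ whenever $(s,b)\in Z$. Since $Z$ is compact, the same $z$ works near $s$. The condition is convex in $z$. A smooth partition of unity therefore gives a smooth map $z:X\to\mathbb R^{3k}$ with
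$$
\|b-z(s)\|_1<j/2\qquad\text{on }Z. \tag{14}
$$
By compactness, (14) survives adding a small constant vector to $z$.

Since $\dim X=2j$, the projection of $z(X)$ onto any $2j+1$ coordinates has measure zero. After a generic small translation, at most $2j$ coordinates of $z(s)$ vanish at any $s$. Compactness then gives $\zeta>0$ such that, at every $s$, at most $2j$ coordinates have absolute value below $\zeta$.

Define $g:X\to I$ by clipping each coordinate of $-z(s)/\zeta$ to $[-1,1]$. This map is continuous, and
$$
\|g(s)-z(s)\|_1\ge3k-2j=j-9h>j/2.
$$
By (14), its graph misses $Z$. This contradicts (11), so (2) is false.

Finally, for $\omega(x)=Ax$, equation (8) gives $t=\kappa^2/(1+A)^2$. Substitution proves the last assertion. ∎

The next rule attains the same rate for arbitrarily many inputs. It pays for each reduction error by moving toward a fixed dictionary.

**Theorem 6.** *Let $\Theta$ be a closed ball of radius $R\le1/2$ in $\mathbb R^d$. There is a $3$-optimal rule such that, for every tree and every input list of total mass at most one,*
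$$
\Big\|F_T(\boldsymbol\mu)-\sum_i\mu_i\Big\|\le9RK^{-1/d}.
$$

*Proof.* Volume comparison gives a set $\Lambda\subseteq\Theta$ of at most $K$ points with covering radius at most $3RK^{-1/d}$. The functional
$$
\Psi(\sigma)=\int\operatorname{dist}(x,\Lambda)\,d\sigma
$$
is additive and $1$-Lipschitz. Given a pool $\sigma$, put $e=e_K(\sigma)$ and define $C\sigma$ as follows.

If $\Psi(\sigma)\le3e$, move every atom to a nearest point of $\Lambda$. The error is at most $\Psi(\sigma)$, and $\Psi(C\sigma)=0$.

Otherwise, take a best approximation $\rho\in\mathcal M_K$ with the same mass as $\sigma$. Then $\Psi(\rho)>2e$. Move each atom of $\rho$ the fraction $2e/\Psi(\rho)$ of the way to a nearest point of $\Lambda$. The total error is at most $3e$, and
$$
\Psi(C\sigma)\le\Psi(\rho)-2e\le\Psi(\sigma)-e.
$$

Thus $\mu\odot\nu=C(\mu+\nu)$ is $3$-optimal, and in both cases
$$
\|C\sigma-\sigma\|\le3\{\Psi(\sigma)-\Psi(C\sigma)\}.
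$$
Sum this inequality over the internal nodes of a tree. The differences $C\sigma-\sigma$ telescope to $F_T(\boldsymbol\mu)-\sum_i\mu_i$. The right-hand sides telescope to at most $3\Psi(\sum_i\mu_i)\le9RK^{-1/d}$. ∎

**Corollary 7.** *Let $\Theta\subset\mathbb R^d$ be a closed ball of diameter one. For $d\ge2$, $K\ge2$, $A\ge3$, and $n\ge400$,*
$$
c_*A^{-6}K^{-1/d}\ \le\ \inf_{\odot\ A\text{-optimal}}V_n(\odot)\ \le\ 9K^{-1/d},
$$
*where $c_*>0$ is absolute.*

*Proof.* Apply Theorems 5 and 6 with $R=1/2$, and use the monotonicity of $V_n$. ∎

On this ball, the largest value of $e_K$ at unit mass also has order $K^{-1/d}$, the usual quantization rate [5]. For fixed $A$, changing the tree can therefore change a reported Lipschitz functional by a fixed fraction of the worst-case compression error.

## 7 Gaussian Mixtures

We next state the obstruction in terms of densities. Parametrize the nondegenerate Gaussian densities $p_\theta$ on $\mathbb R^m$ by their mean and second-moment matrix. The parameter dimension is $d=m(m+3)/2\ge2$. Let $\Theta$ be a compact set of such parameters with nonempty interior, and write $p_\mu=\int p_\theta\,d\mu(\theta)$.

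Call a rule *density-stable* if there is a modulus $\omega_1$ such that
$$
\|p_{\mu\odot\nu}-p_{\mu+\nu}\|_1\le\omega_1\Big(\inf_{\rho\in\mathcal M_K}\|p_{\mu+\nu}-p_\rho\|_1\Big)
\qquad\text{whenever }|\mu+\nu|\le1.
$$

**Corollary 8.** *For such a set $\Theta$ and $K\ge2$, density-stability is equivalent to stability. Every density-stable rule has a list of at most 400 inputs on which two trees give normalized densities at total variation distance at least $\delta(K,\Theta,\omega_1)>0$. Consequently, if $C(\mu+\nu)$ defines a density-stable rule, the compression map $C:\mathcal M\to\mathcal M_K$ cannot satisfy*
$$
C(C(\sigma)+\tau)=C(\sigma+\tau)\qquad\text{for all }\sigma,\tau\in\mathcal M.
$$

*Proof.* Distinct Gaussian densities are linearly independent [17]. Hence $\mu\mapsto p_\mu$ is a continuous injection of the compact set $\{\mu\in\mathcal M_{2K}:|\mu|\le2\}$ into $L^1$. This map and its inverse are uniformly continuous. The two notions of stability therefore agree, with moduli that determine each other given $K$ and $\Theta$.

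The same uniform continuity converts the bound in Theorem 5 into an $L^1$ bound. Dividing by the common mass, which is at most one, can only increase the distance. The displayed identity would make the rule associative. ∎

**Example 2.** Runnalls' algorithm [13] repeatedly replaces a pair of components by its moment-matched Gaussian, choosing the pair with the smallest weighted Kullback–Leibler cost. It is stable when $\Theta$ is also convex (Appendix B). Corollary 8 shows that no change of cost function, tie-breaking, or optimization method can make it associative while keeping it stable.

## 8 Corrected Summaries

Tree dependence can be removed by carrying a message larger than a $K$-component mixture. We bound the required size for two-parameter components, such as planar particles or univariate Gaussians. In this section, $\Theta\subset\mathbb R^2=\mathbb C$ is compact with nonempty interior.

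An *exact summary* consists of a separable metric space $S$, an encoder $E:\mathcal M\to S$, and a decoder $D:S\to\mathcal M_K$ with three properties.

1. The message $E(\sigma+\tau)$ is determined by $E\sigma$ and $E\tau$.
2. For every finite $F\subset\Theta$, the encoder is continuous on the weight vectors in $(0,\infty)^F$.
3. For some modulus $\omega$ and every nonzero $\sigma\in\mathcal M$,
$$
\|DE\sigma-\sigma\|\le|\sigma|\,\omega\big(e_K(\sigma)/|\sigma|\big).
$$

The first property makes all trees give the same message. The third is stability of the decoder at every total mass. Write $\dim$ for covering dimension and $\alpha(K)$ for the number of ones in the binary expansion of $K$.

**Theorem 9.** *For compact $\Theta\subset\mathbb R^2$ with nonempty interior, every exact summary satisfies*
$$
\dim S\ge4K-\alpha(K).
$$
*There is an exact summary with $S\subseteq\mathbb R^{4K-1}$. If $K$ is a power of two, the least dimension is therefore $4K-1$.*

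*Proof.* For the construction, use the classical complex moments
$$
E\sigma=\Big(\int z^l\,d\sigma\Big)_{l=0}^{2K-1}\in\mathbb R\times\mathbb C^{2K-1},
\qquad S=E(\mathcal M).
$$
Decode by choosing, among members of $\mathcal M_K$ with the correct mass, one whose moment vector is nearest. Properties 1 and 2 are immediate. The Vandermonde determinant shows that $E$ is injective on $\mathcal M_K$.

Suppose that probability measures $\sigma_n\in\mathcal M$ satisfy $e_K(\sigma_n)\to0$. Every subsequence has a further subsequence converging to some $\rho\in\mathcal M_K$. Along it, the nearest moment vectors converge to $E\rho$. Compactness and injectivity show that the corresponding measures converge to $\rho$. Since the nearest-point problem is homogeneous in the mass, property 3 follows.

For the lower bound, choose a closed square in $\Theta$. Consider tuples $y=(B,(a_x,u_x)_{x\in B})$, where $B$ is a $K$-element subset of the open square, $a_x\in\mathbb R$, $u_x\in\mathbb R^2$, and $\sum_x(a_x^2+|u_x|^2)=1$. Let $-y$ negate all $a_x$ and $u_x$. Appendix C gives a compact set $Y=-Y$ of such tuples with the following property:
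$$
\text{a continuous odd map }Y\to\mathbb R^N\setminus\{0\}\text{ requires }N\ge4K-\alpha(K). \tag{15}
$$

For a sufficiently small fixed $\varepsilon>0$, the measures
$$
\mu(y)=\sum_{x\in B}(1+\varepsilon a_x)\,\delta_{x+\varepsilon u_x}
$$
are positive, are supported in the square, have mass at most $2K$, and satisfy $\mu(y)\ne\mu(-y)$. By compactness, we can choose $\gamma>0$ with
$$
\|\mu(y)-\mu(-y)\|>4K\Omega(\gamma)\qquad(y\in Y). \tag{16}
$$
Let $\pi$ be barycentric interpolation of mesh at most $\gamma$ on the square, with vertex set $F$.

By property 1, the set
$$
\mathcal G=\{u-u':u,u'\in(0,\infty)^F,\ Eu=Eu'\}
$$
is a subgroup of $\mathbb R^F$. Near zero, its closure coincides with a linear subspace $W\subseteq\overline{\mathcal G}$. Thus $E$ is injective on a small closed ball about $\mathbf 1$ in $\mathbf 1+W^\perp$. By property 2, it embeds this ball in $S$. Hence $N=\dim W^\perp\le\dim S$.

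Suppose that $v,v'\in(0,\infty)^F$ and $v-v'=u-u'\in\mathcal G$, with $Eu=Eu'$. Then
$$
E(v+u)=E(v+u')=E(v'+u).
$$
Replacing one copy of $v$ at a time gives $E(nv+u)=E(nv'+u)$ for all $n$. Apply property 3, divide by $n$, and let $n\to\infty$. We obtain
$$
\|v-v'\|\le|v|\,\omega\big(e_K(v)/|v|\big)+|v'|\,\omega\big(e_K(v')/|v'|\big). \tag{17}
$$
This inequality extends to nonzero $v,v'\in[0,\infty)^F$ with $v-v'\in W$. To see this, add a small positive multiple of $\mathbf 1$ to both, approximate their difference by elements of $\mathcal G$, and pass to the limit.

If $\pi\mu(y)-\pi\mu(-y)$ belonged to $W$, then (17) would bound its norm by $4K\omega(\gamma)$. Undoing the interpolation would contradict (16). The orthogonal projection of this difference onto $W^\perp$ is therefore a continuous odd map with no zero. Now (15) gives the bound. ∎

## 9 Conclusion

For at least two components with at least two free parameters, a deterministic, mass-preserving rule that carries only its mixture cannot be both stable and independent of the tree. On a Euclidean ball, the best worst-case variation among rules with a fixed approximation factor $A\ge3$ has the same order as the compression error. For two-parameter components, exact summaries need asymptotically one third more dimensions than the mixture has parameters.

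The lower bounds concern worst-case inputs. We have not optimized the number 400, the absolute constants, or the exponent of $A$. Three questions remain: the optimal dependence on $A$, the possibility of tree independence in distribution for randomized rules, and the least dimension of exact summaries when $d>2$.

## Appendix A. Proofs for Section 5

For (5), choose an admissible function $\varphi_c$ at each site and form
$$
\sum_c r\,\varphi_c\big((x-c)/r\big).
$$
The summands are $1$-Lipschitz and vanish outside disjoint open balls. Their sum is $1$-Lipschitz, as one sees by splitting a segment at the boundaries of the balls. It is bounded by $3r\le1$. Testing $\mu$ against it and taking suprema gives $wr\sum_c|\mu|_c\le\|\mu\|$.

For (6), note that $\chi=1$ on $[-1,1]^2$. Testing with $\pm\chi$ bounds $\lambda|b_{i3}-b_{i3}'|$ by the seminorm. For $l=1,2$, the function $\chi(x)(x_l-b_{il}')$ is $5$-Lipschitz and vanishes at the rescaled atom of $\beta(b')$. It bounds $\lambda(2+b_{i3})|b_{il}-b_{il}'|$ by five times the seminorm. Add the three estimates and use $2+b_{i3}\ge1$.

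For (7), fix a unit vector $e$. The quantities $e^{\mathsf T}\mathbf m_2e$ and $e^{\mathsf T}\mathbf m_3$ are multiple integrals of
$$
\tfrac12\langle e,x-y\rangle^2\qquad\text{and}\qquad|x-y|^2\langle e,x-z\rangle.
$$
On the ball of radius $3$, these integrands and their gradients have bounds independent of $d$ and $e$. Replace the localization $\nu$ by $\nu'$ in one variable at a time. Since the masses are at most $3$, each resulting difference is $\int f\,d(\nu-\nu')$, where $\chi f$ is an absolute multiple of an admissible function. Taking suprema over $e$ bounds both blocks of $Q_i(\mu)-Q_i(\mu')$. The entry $t^2$ cancels, so $L$ is absolute.

## Appendix B. Proofs for Section 7

We verify Example 2, allowing constants to depend on $\Theta$ and $K$. In moment coordinates, merging $a\delta_\theta+a'\delta_{\theta'}$ places their mass at the barycenter $\bar\theta$. Runnalls' cost is
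$$
a\,\mathrm{KL}(p_\theta\|p_{\bar\theta})+a'\,\mathrm{KL}(p_{\theta'}\|p_{\bar\theta}).
$$
On a compact convex parameter set, the Kullback–Leibler divergence is comparable to squared parameter distance. The cost is therefore comparable to $aa'|\theta-\theta'|^2/(a+a')$.

Let $\sigma$ have more than $K$ atoms and mass at most one. Choose a nonempty set $\Lambda\subseteq\Theta$ of at most $K$ points containing the support of a best approximation. Testing with $\min\{1,\operatorname{dist}(\cdot,\Lambda)\}$ gives $\int\operatorname{dist}(x,\Lambda)\,d\sigma\le Ce_K(\sigma)$. Two atoms share a nearest point of $\Lambda$, so they satisfy
$$
\min\{a,a'\}\,|\theta-\theta'|\le Ce_K(\sigma).
$$

The cheapest pair thus has cost $O(e_K(\sigma))$. Merging it changes $\sigma$ by at most
$$
2aa'|\theta-\theta'|/(a+a')=O\big(e_K(\sigma)^{1/2}\big),
$$
where the symbols now refer to that pair. The new value of $e_K$ obeys the same bound. A pool needs at most $K$ merges, so the algorithm is stable with $\omega(x)=Cx^{2^{-K}}$.

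## Appendix C. Proofs for Section 8

We construct the set $Y$ in (15). Let $\mathcal B$ be the space of $K$-element subsets of an open square, and let $\xi$ be the vector bundle with fiber $\mathbb R^B$ over $B$. We use the planar theorem of Cohen and Handel [4], also recalled in [3]: the dual Stiefel–Whitney class
$$
\bar w_{K-\alpha(K)}(\xi)\in H^{K-\alpha(K)}(\mathcal B;\mathbb F_2)
$$
is nonzero.

Polynomial interpolation identifies $\mathbb C^B$ with the complex polynomials of degree below $K$, so $\xi\oplus\xi$ is trivial. The bundle $\xi'=\xi\oplus\xi\oplus\xi$, of rank $n=3K$, therefore has the same dual classes as $\xi$. A nonzero class with field coefficients is detected by a finite cycle. We may thus restrict to a compact subpolyhedron of $\mathcal B$ on which this class stays nonzero. Let $Y$ be the unit sphere bundle of $\xi'$ over that subpolyhedron.

Let $x$ be the first Stiefel–Whitney class of the tautological line bundle on $Y/\{\pm1\}$. By the projective bundle theorem, $1,x,\dots,x^{n-1}$ form a basis over the cohomology of the base, and
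$$
\sum_{i=0}^nw_i(\xi')\,x^{n-i}=0.
$$
Let $a_q$ be the coefficient of $x^{n-1}$ in $x^{n-1+q}$. Then $a_0=1$, and multiplying the relation by $x^{q-1}$ gives $\sum_{i\le q}w_i(\xi')a_{q-i}=0$ for $q\ge1$. Hence $a_q=\bar w_q(\xi')$. Taking $q=K-\alpha(K)$ shows that
$$
x^{4K-\alpha(K)-1}\ne0.
$$

A continuous odd map $Y\to\mathbb R^N\setminus\{0\}$ is a nowhere vanishing section of the sum of $N$ copies of the tautological line bundle. Its existence forces $x^N=0$. Therefore $N\ge4K-\alpha(K)$, which proves (15).
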